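# Achievable Region in Precision-Recall Space as the Area Under a Hyperbola

Claude

*Autonomous unpublished manuscript*

## Abstract

Class skew rules out part of precision-recall (PR) space. Boyd, Santos Costa, Davis and Page identified that part and found its area by integrating a rational function. This paper gives a simpler proof of their result by measuring the complement. When the negative class is the unit of counting, an affine change of axes turns the achievable region into the region under $y=1/x$ between $1$ and the size $n$ of the data set. Its area is $\ln n$ by the definition of the logarithm. The bound on precision, its tightness and the minimum area can all be read from this description.

## 1. Introduction

Precision-recall (PR) curves are a standard tool for judging a ranking of positive and negative examples, and the area under the curve (AUCPR) is their usual summary. Even the worst ranking has a positive AUCPR. Boyd et al. (2012) showed that if a proportion $\pi$ of the examples is positive, then precision at recall $r$ is at least $\pi r/(1-\pi+\pi r)$. Their main result is that the unachievable region below this bound has area

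$$1+\frac{(1-\pi)\ln(1-\pi)}{\pi},$$

and that this is the minimum AUCPR. Their argument has three steps. They prove the bound, interpolate the curve of the worst ranking to see that the bound is tight, and integrate the bound using an explicit antiderivative.

Several later papers touch on these steps. Hughes-Oliver (2018, property P6) proves the bound and its tightness for population curves using score distributions. Keilwagen et al. (2014) integrate in closed form a continuous version of the interpolation of Davis and Goadrich (2006). Jiang (2026, Appendix B), in a study of variance, uses the area $\alpha-\kappa\ln(1+\alpha/\kappa)$ under $r/(r+\kappa)$ on $[0,\alpha]$, which is the same integral in other parameters. Rewriting PR space is also an established idea. Williams (2020) expresses precision through the ratio of the class sizes, and Flach and Kull (2015) straighten the hyperbolas of PR space by a non-linear change of axes.

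We use an affine change of axes, which preserves ratios of areas, and choose it so that the boundary is the same hyperbola $y=1/x$ for every skew. One observation then gives both the bound and its tightness, and no integral remains to be evaluated. The only fact we need about logarithms is their classical definition, which goes back to Saint-Vincent and de Sarasa: *for $t\ge1$, $\ln t$ is the area under $y=1/x$ between $1$ and $t$.*

## 2. Achievable Points and the Hyperbola

We begin with the definitions and a small example. Theorems 1 and 2 then prove the main result, and Theorem 3 and Corollary 4 recover its two variants. These four results are due to Boyd et al., whose numbering we keep.

A data set has $\mathit{pos}>0$ positive and $\mathit{neg}>0$ negative examples, size $n=\mathit{pos}+\mathit{neg}$, and skew $\pi=\mathit{pos}/n$. A *valid* confusion matrix is specified by its true positives $\mathit{tp}\in[0,\mathit{pos}]$ and false positives $\mathit{fp}\in[0,\mathit{neg}]$. Its recall is $r=\mathit{tp}/\mathit{pos}$, and its precision is $p=\mathit{tp}/(\mathit{tp}+\mathit{fp})$ when the denominator is nonzero. As in Boyd et al., counts may be fractional, since integer counts would give only finitely many points.

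**Definition 1.** *PR space* is the unit square of pairs $(r,p)$. A pair is *achievable* if it is the recall and precision of some valid confusion matrix. The remaining pairs form the *unachievable region*.

Lowering a threshold through a ranking produces a sequence of confusion matrices. The *PR curve* of the ranking is traced by interpolating linearly between consecutive matrices (Davis and Goadrich, 2006). Interpolated matrices are valid, so the curve consists of achievable points.

### 2.1. Achievable Points in PR Space

Take a data set with equally many positives and negatives, and label every negative as positive. Table 1 lists the resulting precision at four recalls. The last two rows are reciprocals.

*Table 1. Recall and precision when $\pi=1/2$ and $\mathit{fp}=\mathit{neg}$.*

| $r$ | 1/4 | 1/2 | 3/4 | 1 |
|---|---|---|---|---|
| $p$ | 1/5 | 1/3 | 3/7 | 1/2 |
| $1+r$ | 5/4 | 3/2 | 7/4 | 2 |
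| $1-p$ | 4/5 | 2/3 | 4/7 | 1/2 |

The same pattern appears at every skew if we choose the right unit. Dividing all counts by a constant changes none of $r$, $p$ and $\pi$, so we take

$$\mathit{neg}=1,\qquad\text{and hence}\qquad n=\frac1{1-\pi},\quad \mathit{pos}=n-1=\frac{\pi}{1-\pi}.$$

We plot the point $(r,p)$ at

$$x=1+\mathit{pos}\cdot r,\qquad y=1-p. \tag{1}$$

This affine map takes PR space onto the rectangle $[1,n]\times[0,1]$. A confusion matrix is plotted at $x=\mathit{tp}+1$ and $y=\mathit{fp}/(\mathit{tp}+\mathit{fp})$.

**Theorem 1.** *Every achievable point satisfies*

$$y\le\frac1x,\qquad\text{that is,}\qquad p\ge\frac{\pi r}{1-\pi+\pi r}. \tag{2}$$

*For $r>0$, every point of PR space satisfying (2) is achievable, and equality holds exactly when $\mathit{fp}=\mathit{neg}$.*

*Proof.* At $r=0$ the bound says only that $p\ge0$. Fixing $r>0$ fixes $\mathit{tp}>0$ and leaves $\mathit{fp}$ free in $[0,1]$. As $\mathit{fp}$ rises from $0$ to $1$, the value $y=\mathit{fp}/(\mathit{tp}+\mathit{fp})$ rises strictly and continuously from $0$ to $1/(\mathit{tp}+1)=1/x$. ∎

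### 2.2. Achievable Region in PR Space

Theorem 1 identifies the achievable region with the figure that defines the logarithm.

**Theorem 2.** *For skew $\pi$, the area of the unachievable region and the minimum AUCPR are both*

$$\mathrm{AUCPR}_{\mathrm{MIN}}=1-\frac{\ln n}{n-1}=1+\frac{(1-\pi)\ln(1-\pi)}{\pi},$$

*where $n=1/(1-\pi)$.*

*Proof.* The rectangle has area $n-1$. By Theorem 1 its achievable part is, apart from the edge $x=1$, the region under $y=1/x$, which has area $\ln n$. Affine maps preserve ratios of areas, so the unachievable part of the unit square has area $1-\ln n/(n-1)$.

In PR space, every PR curve lies on or above the bound (2), so its AUCPR is at least this area. The ranking with all negatives first has $\mathit{fp}=\mathit{neg}$ at every positive recall, so it gives equality. ∎

This completes the proof of the main result. The same argument applies to average precision (AP), which for a ranking without ties is the mean of the precisions at its positive examples. Here we return to integer counts.

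**Theorem 3.** *With $\mathit{pos}$ positive and $\mathit{neg}$ negative examples, the minimum AP is*

$$\mathrm{AP}_{\mathrm{MIN}}=\frac1{\mathit{pos}}\sum_{i=1}^{\mathit{pos}}\frac{i}{i+\mathit{neg}}.$$

*Proof.* The $i$th positive is plotted at $x=1+i/\mathit{neg}$, so its precision is at least $1-1/x=i/(i+\mathit{neg})$. Ranking the negatives first gives equality for every $i$. ∎

Restricting recall to an interval selects a vertical strip of the rectangle. From now on we again take $\mathit{neg}=1$.

**Corollary 4.** *For $0\le a<b\le1$, the minimum AUCPR over recalls in $[a,b]$ is*

$$b-a+\frac{1-\pi}{\pi}\ln\frac{1-\pi+\pi a}{1-\pi+\pi b}.$$

*Proof.* Recall $r$ is plotted at $x_r=(1-\pi+\pi r)/(1-\pi)$. The achievable part of the strip between $x_a$ and $x_b$ has area $\ln x_b-\ln x_a$. As in Theorem 2, the minimum is $b-a-(\ln x_b-\ln x_a)/(n-1)$. ∎

## 3. Normalized Metrics in the New Coordinates

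Boyd et al. correct for the unachievable region with the score

$$\mathrm{AUCNPR}=\frac{\mathrm{AUCPR}-\mathrm{AUCPR}_{\mathrm{MIN}}}{1-\mathrm{AUCPR}_{\mathrm{MIN}}}.$$

This score also simplifies in the coordinates (1). Let $E$ be the area under a ranking's curve in the $(x,y)$ plane. Then $1-\mathrm{AUCPR}=E/(n-1)$, so Theorem 2 gives

$$\mathrm{AUCNPR}=1-\frac{E}{\ln n}.$$

A perfect ranking has $E=0$, and the worst ranking fills the whole region under the hyperbola.

## 4. Discussion

The original proof is already short and elementary, so the saving is modest in absolute terms. Both proofs rest on the constraint $\mathit{fp}\le\mathit{neg}$. In the language of calculus, (1) amounts to taking a complement and making a linear substitution. Making this choice at the start simplifies the argument in two places.

### 4.1. Bound and Tightness

Boyd et al. derive the inequality and then separately calculate the interpolated precisions of the worst ranking. They call the points above the bound achievable by convention. Letting $\mathit{fp}$ run through its range proves the inequality, its equality case and its converse in one sentence. The converse is what shows that the region measured in Theorem 2 is the whole unachievable region of Definition 1, up to an edge of area zero.

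### 4.2. Area

The original calculation requires the reader to find or verify the antiderivative

$$\frac{r\pi+(\pi-1)\ln(\pi(r-1)+1)}{\pi},$$

evaluate it at both endpoints, and simplify. Here the area is the ratio of $\ln n$ to the area of a rectangle. The skew only determines where a fixed hyperbola is cut off, which explains why $\ln(1-\pi)$ appears in the answer.

## 5. Conclusion

Counted in units of the negative class, PR space is a rectangle of area $n-1$ whose achievable part is the region under $1/x$. This description yields the theorems of Boyd et al. for every skew $0<\pi<1$ and every range of recall.
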